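# The Decoupled Hypervolume Knowledge Gradient Is Inconsistent under Matérn Priors Unless a Batch Can Cover Every Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

The hypervolume knowledge gradient (HV-KG) of Daulton, Balandat and Bakshy (2023) is a one-step optimal rule for deciding which objective to evaluate at which design. We show that this guarantee cannot be strengthened to convergence. Let $M\ge2$ objectives be drawn from the independent Matérn priors that the method uses. Assume known hyperparameters, an exactly computed and maximized acquisition function, at least three uniformly random initial designs, and $q$ scalar evaluations per round. Then HV-KG is consistent if and only if $q\ge M$. In particular, the sequential decoupled policy fails with positive probability for every dimension, smoothness, noise level and reference point.

If the reference point exceeds the prior mean by a sufficiently large constant, failure is typical on large search spaces. Starting from a large but fixed number of random designs in $[-L,L]^d$, an unlimited budget yields a hypervolume that, with probability close to one, stays bounded as $L\to\infty$. A single design attains order at least $(\log L)^{M/2}$. The proofs rest on a screening theorem for Matérn processes that holds for arbitrary sequences of designs.

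## 1. Introduction

In many multi-objective problems, each objective has its own experiment and its own cost. HV-KG (Daulton et al., 2023) exploits this structure by choosing the evaluation with the largest expected gain, per unit cost, in the hypervolume of the posterior mean. Its authors prove that a sampled version of the acquisition function converges to the exact one. They do not address whether the policy finds the Pareto frontier.

There is good reason to expect that it does. The single-objective knowledge gradient is consistent (Bect et al., 2019), and so is its decoupled multi-objective version with linear utilities (Buckingham et al., 2023).

Consider, however, a chemical process whose yield and purity are measured separately. If both are predicted to fall below the reference point in some region, then no single measurement can make that region contribute hypervolume. With independent beliefs on finitely many designs, this observation already gives a counterexample.

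Under a Gaussian process (GP) prior it does not. A measurement in the unpromising region also carries information about the current frontier, and measurements near the frontier lose their value as they accumulate. The policy therefore compares quantities that all tend to zero, along a sequence of designs that it generates itself. The outcome depends on the kernel: in a setting where we prove failure with high probability for Matérn kernels, we prove success with high probability for squared exponential kernels.

**Contributions**

1. For well-specified independent Matérn priors and a random initial design, we prove that HV-KG is inconsistent with batches of $q<M$ evaluations (Theorem 4.1) and consistent with $q\ge M$ (Theorem 4.3).
2. For $q<M$ and sufficiently high reference points, we show that with high probability HV-KG stays within a distance of its initial design that does not grow with the search space (Theorem 4.2).
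3. We prove a screening theorem for every Matérn smoothness and dimension, with or without noise, and with no condition on the design (Theorem 5.1).

## 2. Preliminaries

### 2.1. Multi-Objective Optimization

The search space $\mathcal X\subset\mathbb R^d$ is a compact box with nonempty interior. We maximize $M\ge2$ objectives relative to a reference point $r\in\mathbb R^M$. For continuous $g:\mathcal X\to\mathbb R^M$, $S\subseteq\mathcal X$ and a fixed $N_p\ge1$, let

$$\mathrm{HV}(g(S))=\operatorname{vol}\bigcup_{x\in S}\prod_{m=1}^M\big(r_m,g^{(m)}(x)\big),\qquad V(g)=\sup_{|S|\le N_p}\mathrm{HV}(g(S)).$$

Inequalities between vectors are componentwise. A design $x$ is *feasible for $g$* if $g(x)>r$. Only feasible designs contribute hypervolume. We write $\|g\|_S=\max_m\sup_S|g^{(m)}|$, and $A^\delta$ for the closed $\delta$-neighborhood of a set $A$ in $\mathbb R^d$.

### 2.2. Bayesian Optimization with Decoupled Evaluations

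The objectives $f^{(1)},\dots,f^{(M)}$ are independent stationary GPs on $\mathbb R^d$, normalized to mean zero and variance one. Unless stated otherwise, each kernel $k^{(m)}$ is Matérn, with any smoothness $\nu_m>0$ and any coordinatewise lengthscales. This includes the Matérn-5/2 kernels of Daulton et al. (2023). Evaluating objective $m$ costs $\lambda_m>0$ and adds independent $\mathcal N(0,\sigma_m^2)$ noise, where $\sigma_m\ge0$. All these parameters are fixed and known.

The initial design consists of $n_0$ independent uniform points of $\mathcal X$, evaluated on all objectives. Each later round evaluates a batch $b=((x_1,m_1),\dots,(x_q,m_q))$ at cost $\lambda(b)=\sum_i\lambda_{m_i}$. Let $\mathbb E_n$ denote conditioning on the data after round $n$ and on any random seed of the policy. Let $\mu_n=\mathbb E_nf$, and let $\mu_n^b$ be the posterior mean after also observing $b$. The acquisition function is

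$$\alpha_n(b)=\mathbb E_n\,\Theta\big(V(\mu_n^b)-V(\mu_n)\big).$$

Here $\Theta(t)=t$, or $\Theta(t)=t_+$ for the clamped version in footnote 4 of Daulton et al. (2023). Our results cover both.

An *HV-KG policy* is a measurable rule whose batch $b_{n+1}$ attains at least a fixed fraction $\kappa\in(0,1]$ of $\sup_b\alpha_n(b)/\lambda(b)$. When $1<q<M$ we require $\kappa=1$. The case $q=1$ is the policy proposed for competitive decoupling.

A design is *recommended* at round $n$ if it belongs to the Pareto set $\hat{\mathcal X}_n$ of $\mu_n$ on $\mathcal X$. The policy is *consistent* if $\mathrm{HV}(f(\hat{\mathcal X}_n))\to\mathrm{HV}(f(\mathcal X))$ almost surely. All probabilities include the draw of $f$ from the prior.

## 3. Related Work

Frazier et al. (2008) prove consistency of the knowledge gradient on finite sets, and Bect et al. (2019) prove it for continuous GPs. Buckingham et al. (2023) extend the latter result to decoupled objectives with linear utilities. Theorem 4.3 adapts the martingale argument of Bect et al. Renganathan and Bachman (2026) prove consistency of a decoupled Thompson sampling method when the evaluations of every objective become dense. That property fails for HV-KG on the events constructed here.

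The closest earlier idea is the "chicken and egg" pathology that Gelbart et al. (2014) identified for expected improvement with decoupled constraints. Lin et al. (2025) describe the same risk for a constrained knowledge gradient and add a joint evaluation to guard against it. The intuition in Section 1 is theirs. We know of no earlier proof that a decoupled knowledge gradient fails to converge under a stationary prior on a continuous domain.

For expected improvement, Matérn kernels ensure convergence (Vazquez and Bect, 2010). Known failures use estimated hyperparameters (Bull, 2011), or an analytic kernel with a non-analytic objective (Yarotsky, 2013). Our objectives are drawn from the model's own prior, and the two kernel families exchange roles. The final step in the proof of Theorem 4.1, hiding a peak in an unvisited ball, is classical (see Yarotsky, 2013, Proposition 1).

Stein (2002, 2011) studies screening in kriging for lattices and for particular shrinking configurations. Schäfer et al. (2021) prove exponential screening for elliptic operators of integer order and homogeneously spread points. An adaptive policy need not produce such designs. Our proof uses standard tools from elliptic regularity, namely commutator bounds and Caccioppoli's cutoff iteration.

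## 4. Convergence of HV-KG

**Theorem 4.1 (Inconsistency).** *In the setting of Section 2, let $q<M$ and $n_0\ge3$. For every reference point, every HV-KG policy and every $\varepsilon>0$, the following hold together with positive probability.*

*(i) The selected batch has positive acquisition value in every round.*

*(ii) One design $x^*$, feasible for $f$, strictly dominates every design that is ever evaluated or recommended.*

*(iii) All those designs together have true hypervolume at most $\varepsilon\,\mathrm{HV}(f(\{x^*\}))$.*

*In particular, the expected hypervolume regret is bounded away from zero.*

By (i), the failure is not caused by tie-breaking on an acquisition function that vanishes identically. Its probability may be small, but the next theorem gives a regime where it is close to one.

**Theorem 4.2 (Typical failure).** *Let $q<M$. There is a constant $\rho$, depending only on $d$, $M$, $\kappa$, the Matérn kernels and the noise levels, with the following property. Fix $r$ with $\min_mr_m\ge\rho$, and fix $\varepsilon>0$. For every sufficiently large $n_0$ there is $h<\infty$ such that, for all sufficiently large $L$, every HV-KG policy on $\mathcal X=[-L,L]^d$ satisfies the following with probability at least $1-\varepsilon$.*

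*(i) The selected batch has positive acquisition value in every round.*

*(ii) Every design ever evaluated or recommended is within distance $h$ of the initial design.*

*(iii) These designs together have true hypervolume at most $h$, while some single design has true hypervolume at least $c(\log L)^{M/2}$, where $c=c(d,M)>0$.*

Enlarging the box is equivalent to shortening the lengthscales on a fixed box. The last result of this section shows that the batch size and the kernel both matter.

**Theorem 4.3 (Sharpness).** *For every HV-KG policy,*

$$\sup_{S\subseteq\mathcal X}\big|\mathrm{HV}(\mu_n(S))-\mathrm{HV}(f(S))\big|\to0\tag{1}$$

*holds in each of the following cases.*

*(a) Almost surely, if $q\ge M$. The same is true of coupled HV-KG, which evaluates all objectives at one design.*

*(b) Almost surely on the event $\{\lim_nV(\mu_n)>0\}$, for any $q\ge1$, if the kernels are squared exponential instead of Matérn.*

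Property (1) implies that the hypervolume regret tends to zero, both for $\hat{\mathcal X}_n$ and within the class of $N_p$-point sets. For $n_0$ and then $L$ large, as in Theorem 4.2, the event in (b) has probability at least $1-\varepsilon$; see Step 3 of the proof of that theorem.

## 5. A Screening Approach

Fix one Matérn kernel $k$ and a noise level $\sigma\ge0$. For a finite list $D$ of evaluated points, let $k_D$ be the posterior covariance. A further evaluation at $x$ changes the posterior mean by a standard normal multiple of the function

$$a_D(x)=\frac{k_D(\cdot,x)}{\sqrt{k_D(x,x)+\sigma^2}},$$

which we set to zero if the denominator vanishes. For a compactly supported finite signed measure $\ell$, write $\ell(g)=\int g\,d\ell$ and $k_D(\ell,\cdot)=\int k_D(z,\cdot)\,d\ell(z)$. Then

$$|k_D(\ell,x)|\le\sqrt{1+\sigma^2}\;|\ell(a_D(x))|.\tag{2}$$

Let $A\subseteq B$ with $A$ compact. We call $x$ *$\eta$-competitive for $(A,B)$ given $D$* if some $\ell$ supported on $A$ satisfies

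$$|\ell(a_D(x))|>\eta\sup_{z\in B}|\ell(a_D(z))|.$$

In words, for some linear feature of the objective on $A$, evaluating $x$ moves the estimate by more than $\eta$ times as much as the best evaluation in $B$. Finally, let $\|g\|_{(x)}=\sup_y|g(y)|/(1+|y-x|)$, with a maximum over components if $g$ is vector valued.

**Theorem 5.1 (Screening for arbitrary designs).** *The following hold with constants that may depend on $k$ and $\sigma$, but not on the evaluated points.*

*(i) For every $\beta>0$ there is $C_\beta$ such that, whenever $R=\operatorname{dist}(x,\operatorname{supp}\ell)\ge1$,*
$$|\ell(a_D(x))|\le C_\beta R^{-\beta}\,\|k_D(\ell,\cdot)\|_{(x)}.$$

*(ii) For every $\eta>0$ there is $R$ such that, for every compact $A$ and every $D$, no point outside $A^R$ is $\eta$-competitive for $(A,A^R)$.*

*(iii) For every compact $A$ and all $\delta,\eta>0$ there is $K<\infty$ with the following property. In any sequence $x_1,x_2,\dots$ in $\mathbb R^d$, at most $K$ terms $x_t\notin A^\delta$ are $\eta$-competitive for $(A,A^\delta)$ given $(x_1,\dots,x_{t-1})$.*

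The bounds are relative, so they remain useful as the posterior variance tends to zero. In (iii), the measure $\ell$ may change at every step.

Lemma A.5 shows that HV-KG with $q<M$ selects only competitive points. Part (iii) then gives Theorem 4.1. Parts (i) and (ii) show that the explored region grows like a subcritical branching process, which gives Theorem 4.2.

## 6. Discussion

Under Matérn priors, the number of evaluations that HV-KG must consider jointly in order to converge is exactly the number of objectives. Better numerical maximization of the sequential acquisition function cannot repair the failure, since the theorems apply to exact maximizers. Neither can a larger $N_p$ or different positive costs for the objectives.

The results do not contradict the finite-budget experiments of Daulton et al. (2023). We have not estimated $\rho$ or the probability in Theorem 4.1. We also do not treat refitted hyperparameters, finitely many fantasy samples, asynchronous pending evaluations, or multiple fidelities.

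## References

J. Bect, F. Bachoc, and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 25(4A), 2019.

J. M. Buckingham, S. Rojas Gonzalez, and J. Branke. Knowledge gradient for multi-objective Bayesian optimization with decoupled evaluations. arXiv:2302.01310, 2023.

A. D. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 12, 2011.

S. Daulton, M. Balandat, and E. Bakshy. Hypervolume knowledge gradient: A lookahead approach for multi-objective Bayesian optimization with partial information. *ICML*, 2023.

P. I. Frazier, W. B. Powell, and S. Dayanik. A knowledge-gradient policy for sequential information collection. *SIAM J. Control Optim.*, 47(5), 2008.

M. A. Gelbart, J. Snoek, and R. P. Adams. Bayesian optimization with unknown constraints. *UAI*, 2014.

X. W. Lin, J. Ungredda, M. Butler, J. Town, A. Rahat, H. Singh, and J. Branke. Bayesian optimisation: Which constraints matter? arXiv:2512.17569, 2025.

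A. Renganathan and P. Bachman. Learning what to evaluate: Correlation-aware decoupling for multiobjective Bayesian optimization. arXiv:2609.32632, 2026.

F. Schäfer, T. J. Sullivan, and H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.*, 19(2), 2021.

M. L. Stein. The screening effect in kriging. *Ann. Statist.*, 30(1), 2002.

M. L. Stein. When does the screening effect hold? *Ann. Statist.*, 39(6), 2011.

E. Vazquez and J. Bect. Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *J. Statist. Plann. Inference*, 140(11), 2010.

D. Yarotsky. Examples of inconsistency in optimization by expected improvement. *J. Global Optim.*, 56, 2013.

## A. Theoretical Results

Constants $C$ may change from line to line.

### A.1. Preliminaries

#### A.1.1. Hypervolume

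**Lemma A.1.** *(a) For each $S$, $\mathrm{HV}(g(S))$ is convex in each $g^{(m)}$ when the other components are fixed. On $\{g:\|g-r\|_{\mathcal X}\le t\}$ it is $Mt^{M-1}$-Lipschitz. The same holds for suprema over families of sets $S$, and hence for $V$.*

*(b) Let $\zeta$ have independent components, each a centered Gaussian combination of finitely many continuous functions. Add $\xi a$ to $\zeta^{(m)}$, where $a$ is continuous and $\xi$ is an independent standard normal. This does not decrease $\mathbb E\,\Theta(V(g+\zeta)-V(g))$. The increase is strict if some $z\in\mathcal X$ has $a(z)\ne0$ and, for every $j\ne m$, either $g^{(j)}(z)>r_j$ or $\operatorname{Var}\zeta^{(j)}(z)>0$.*

*Proof.* By Fubini's theorem, with $\sup\emptyset=0$,

$$\mathrm{HV}(g(S))=\int_{y>r_{-m}}\sup\big\{(g^{(m)}(x)-r_m)_+:x\in S,\ g^{(-m)}(x)>y\big\}\,dy.$$

This gives convexity. Changing one component at a time gives the Lipschitz bound.

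For (b), the function $t\mapsto\mathbb E\,\Theta(V(g+\zeta+ta\,e_m)-V(g))$ is convex and bounded below, so Jensen's inequality applies. Under the extra condition it is also unbounded above, as the singleton $S=\{z\}$ shows. It is then not affine, and Jensen's inequality is strict. ∎

Thus adding an evaluation to a batch never lowers $\alpha_n$, and $\alpha_n\ge0$.

#### A.1.2. Gaussian Processes

**Lemma A.2.** *For every stopping time $\tau$, every $x$ and every $t>0$, on $\{\tau<\infty\}$,*
$$\mathbb P_\tau\Big(\sup_{n\ge\tau}\|\mu_n-\mu_\tau\|_{(x)}\ge t\Big)\le C/t,$$
*where $C$ depends only on the priors.*

*Proof.* Since $\mu_n-\mu_\tau=\mathbb E_n[f-\mu_\tau]$, Doob's inequality bounds the probability by $\mathbb E_\tau\|f-\mu_\tau\|_{(x)}/t$. Conditionally, $f-\mu_\tau$ is a centered GP, and adding an independent centered GP to it recovers the prior law. By Jensen's inequality and stationarity, the expectation is at most $\mathbb E\|f\|_{(0)}$.

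This is finite because, summing over unit lattice cubes $Q$,
$$\mathbb E\|f\|_{(0)}^{d+1}\le\sum_Q(1+\operatorname{dist}(0,Q))^{-d-1}\,\mathbb E\|f\|_{[0,1]^d}^{d+1}<\infty.\qquad∎$$

#### A.1.3. The Matérn Space

Let $H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$. Its inner product is
$$\langle u,v\rangle=\int p\,\hat u\,\overline{\hat v},\qquad p(\omega)=c\,(1+\omega^\top\Sigma\omega)^s,\qquad s=\nu+d/2>1/2,$$
with $\Sigma$ positive definite. Its norm $\|\cdot\|$ is equivalent to the Sobolev $H^s$ norm, and $\|u\|_\infty\le\|u\|$. Multiplication by a smooth function $\chi$ has norm at most $C\|\chi\|_{C^{\lceil s\rceil}}$ on $H$. Hölder's inequality gives

$$\|u\|_{H^{s-1/2}}\le C\|u\|^\theta\|u\|_{L^2}^{1-\theta},\qquad\theta=1-\tfrac1{2s}\in(0,1).\tag{3}$$

A *cutoff* is a smooth $\chi:\mathbb R^d\to[0,1]$ such that one of $\chi$ and $1-\chi$, denoted by $\varphi$, has compact support. With $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$, define an operator $S_\chi$ on $H$ and a number $\Lambda(\chi)$ by

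$$\langle S_\chi u,v\rangle=\langle\chi u,v\rangle-\langle u,\chi v\rangle,\qquad\Lambda(\chi)=\int|\omega|\langle\omega\rangle^{2s-1}|\hat\varphi(\omega)|\,d\omega.$$

**Lemma A.3.** *(a) $S_\chi$ is compact, and $\|S_\chi u\|\le C\Lambda(\chi)\|u\|_{H^{s-1/2}}$.*

*(b) There is a continuous $G$ on $\mathbb R^d\setminus\{0\}$, with $|G(z)|\le C_N|z|^{-N}$ for every even $N>2s+d$, such that*
$$\langle u,v\rangle=\iint G(x-y)u(y)v(x)\,dy\,dx$$
*whenever the supports of $u,v\in H$ are at positive distance.*

*(c) If $1\le e_j\le C^je_{j+1}^\theta$ for all $j\ge1$ and $\log e_j=O(j)$, then each $e_i$ is bounded in terms of $i$, $C$ and $\theta$ alone.*

*Proof.* (a) Under the isometry $u\mapsto\sqrt p\,\hat u$, the operator $S_\chi$ is a constant multiple of the integral operator with kernel
$$\frac{p(\omega)-p(\omega')}{\sqrt{p(\omega)p(\omega')}}\,\hat\varphi(\omega-\omega').$$
We have $|\nabla p(\zeta)|\le C\langle\zeta\rangle^{2s-1}$. On the segment from $\omega$ to $\omega'$, we also have $\langle\zeta\rangle^2\le2\langle\omega\rangle\langle\omega'\rangle\langle\omega-\omega'\rangle^2$. The kernel is therefore bounded by $C\langle\omega\rangle^{-1/2}\Phi(\omega-\omega')\langle\omega'\rangle^{-1/2}$, where $\Phi\in L^1\cap L^2$ is the integrand of $\Lambda(\chi)$.

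Young's inequality gives the norm bound. The part of the kernel with $|\omega|\le T$ is Hilbert–Schmidt, and the remainder has norm $O(T^{-1/2})$. This gives compactness.

(b) For even $N>2s+d$, the function $\Delta^{N/2}p$ is integrable. Hence $|z|^N$ times the inverse Fourier transform of $p$ is bounded and continuous. The identity follows for test functions, and in general by mollification and truncation.

(c) Iterating gives $\log e_i\le\sum_{j\ge i}\theta^{j-i}j\log C$, because $\theta^j\log e_j\to0$. ∎

### A.2. Proofs

#### A.2.1. Screening

The next lemma expresses the influence of a distant evaluation through the compact operator $S_\chi$, which does not depend on the design.

**Lemma A.4.** *Let $u=k_D(\ell,\cdot)$, and let the cutoff $\chi$ vanish on $\operatorname{supp}\ell$.*

*(a) $\|\chi u\|^2\le\langle S_\chi u,\chi u\rangle$.*

*(b) If $\chi(x)=1$, then $\ell(a_D(x))=\langle S_\chi u,a_D(x)\rangle$.*

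*(c) For any sequence $(x_t)$, the functions $a_t=a_{(x_1,\dots,x_{t-1})}(x_t)$ satisfy $\sum_t\langle z,a_t\rangle^2\le\|z\|^2$ for all $z\in H$. In particular, $\|a_t\|\le1$.*

*Proof.* Work in $H\oplus\ell^2(\mathbb N)$. Represent $f(x)$ by $(k(\cdot,x),0)$ and the $t$-th observation by $y_t=(k(\cdot,x_t),\sigma e_t)$. Inner products then equal covariances. Let $\Pi_t$ be the orthogonal projection onto $N_t=\{y_1,\dots,y_{t-1}\}^\perp$.

Take $D=(x_1,\dots,x_{t-1})$ and $x=x_t$. By Gaussian conditioning, $v=\Pi_t(k(\ell,\cdot),0)$ has first component $u$. The vector $w_t=\Pi_ty_t/\|\Pi_ty_t\|$, taken to be zero if $\Pi_ty_t=0$, has first component $a_t$. The nonzero $w_t$ are orthonormal, so (c) is Bessel's inequality.

Define $T(g,(c_i)_i)=(\chi g,(\chi(x_i)c_i)_i)$. Then $\langle Tw,y_i\rangle=\chi(x_i)\langle w,y_i\rangle$ for every $w$, so $T$ maps $N_t$ into itself. For $w=(g,c)\in N_t$ we have $\langle v,w\rangle=\ell(g)$. Consequently

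$$\langle v,Tw\rangle=\ell(\chi g)=0\qquad\text{for all }w\in N_t.\tag{4}$$

Write $v=(u,c)$ and take $w=Tv$ in (4). This gives $\langle u,\chi^2u\rangle=-\sum_i\chi(x_i)^2c_i^2\le0$, which is (a).

If $\chi(x_t)=1$, then $\langle Tv,y_t\rangle=\langle v,y_t\rangle$. Since $v$ and $Tv$ lie in $N_t$, it follows that $\langle Tv,w_t\rangle=\langle v,w_t\rangle=\ell(a_t)$. Subtract $\langle v,Tw_t\rangle=0$. The noise coordinates cancel, leaving (b). ∎

**Proof of Theorem 5.1(i).** Let $u=k_D(\ell,\cdot)$. We may assume $x=0$ and $\|u\|_{(0)}=1$.

For $j\ge1$, choose a cutoff $\varphi_j$ equal to one on $|y|\le1-2\cdot4^{-j}$ and to zero on $|y|\ge1-4^{-j}$, with derivatives of order $i$ bounded by $C_i4^{ij}$. Put $\chi_j=\varphi_j(\cdot/R)$. These cutoffs vanish on $\operatorname{supp}\ell$, and scaling gives $\Lambda(\chi_j)\le C^j/R$.

Let $E_j=\|S_{\chi_j}u\|$. Lemma A.4 gives $\|\chi_ju\|\le E_j$ and $|\ell(a_D(0))|\le E_1$.

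Split $u=\chi_{j+1}u+g$. The supports of $g$ and $\chi_j$ are at least $4^{-j}R/2$ apart. For $\|v\|\le1$, Lemma A.3(b) with $N$ large gives
$$|\langle S_{\chi_j}g,v\rangle|=|\langle g,\chi_jv\rangle|\le CR^d\int_{|z|\ge4^{-j}R/2}|G(z)|(1+R+|z|)\,dz\le C^jR^{-\beta}.$$
With Lemma A.3(a), this yields

$$E_j\le C^j\big(R^{-1}\|\chi_{j+1}u\|_{H^{s-1/2}}+R^{-\beta}\big).\tag{5}$$

Put $Y=R^{d/2+1}$, so that $\|\chi_{j+1}u\|_{L^2}\le CY$. By (3) and (5), the numbers $e_j=1+E_j/Y$ satisfy $e_j\le C^je_{j+1}^\theta$. Also $E_j\le C^j\|u\|$, so Lemma A.3(c) gives $E_j\le C_jY$.

Inequality (5) also gives $E_j\le C^j(R^{-1}E_{j+1}+R^{-\beta})$. Apply this $J$ times, where $J\ge\beta+d/2+1$ is fixed. We obtain $E_1\le C(R^{-J}Y+R^{-\beta})\le CR^{-\beta}$. ∎

**Proof of Theorem 5.1(ii).** Let $\ell$ be supported on $A$, and put $u=k_D(\ell,\cdot)$. For $x\notin A^R$, part (i) gives $|\ell(a_D(x))|\le CR^{-1}\|u\|_\infty$. For large $R$, (2) then gives $|u|\le\|u\|_\infty/2$ off $A^R$. Hence
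$$\|u\|_\infty=\sup_{A^R}|u|\le\sqrt{1+\sigma^2}\sup_{z\in A^R}|\ell(a_D(z))|.$$
The claim follows for all sufficiently large $R$. ∎

**Proof of Theorem 5.1(iii).** Constants may now depend on $A$ and $\delta$. For $j\ge0$, put $\delta_j=4^{-j}\delta/2$. Choose cutoffs $\chi_j$ equal to zero on $A^{\delta_j}$ and to one off $A^{2\delta_j}$, with derivatives of order $i$ bounded by $C_i4^{ij}$.

Let $\mathcal U$ be the set of all functions $u=k_D(\ell,\cdot)$ with $D$ arbitrary, $\operatorname{supp}\ell\subseteq A$ and $\sup_{A^\delta}|u|\le1$.

*Step 1: $\|\chi_1u\|\le C$ for $u\in\mathcal U$.* For $j\ge1$, put $v=\chi_ju$ and split $u=g+w+z$, where
$$g=(1-\chi_{j+1})u,\qquad w=(1-\chi_0)\chi_{j+1}u,\qquad z=\chi_0u.$$
We bound the contribution of each part to $\langle S_{\chi_j}u,v\rangle$.

- The function $g$ is bounded by one and supported in $A^\delta$, at distance at least $\delta_j/2$ from $\operatorname{supp}\chi_j$. By Lemma A.3(b), $|\langle S_{\chi_j}g,v\rangle|=|\langle g,\chi_jv\rangle|\le C^j\|v\|$.
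- We have $\|w\|_{L^2}\le C$ and $\|w\|\le C\|\chi_{j+1}u\|$. By Lemma A.3(a) and (3), $|\langle S_{\chi_j}w,v\rangle|\le C^j\|\chi_{j+1}u\|^\theta\|v\|$.
- Since $\chi_jz=z$, we have $\langle S_{\chi_j}z,v\rangle=\langle z,(1-\chi_j)v\rangle$. The second factor is bounded by one and supported in $A^{\delta/4}$, at distance at least $\delta/4$ from $\operatorname{supp}z$. Pointwise, $|z|\le|v|\le\|v\|$. By Lemma A.3(b), this term is at most $C\|v\|$ in absolute value.

Lemma A.4(a) now gives $\|\chi_ju\|\le C^j(1+\|\chi_{j+1}u\|^\theta)$. Since $\|\chi_ju\|\le C^j\|u\|$, Lemma A.3(c) proves the claim. By scaling, the claim also shows that any $u\in\mathcal U$ vanishing on $A^\delta$ vanishes everywhere.

*Step 2: $S_{\chi_0}\mathcal U$ is relatively compact in $H$.* Write $u=\chi_1u+g$. By Step 1 and the compactness of $S_{\chi_0}$, the images of the first summand form a relatively compact set. For the second summand,
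$$\langle S_{\chi_0}g,v\rangle=-\int_{A^{\delta/4}}g(y)\langle G_y,v\rangle\,dy,$$
where $G_y\in H$ represents the functional $v\mapsto\int G(x-y)\chi_0(x)v(x)\,dx$. By dominated convergence, $y\mapsto G_y$ is continuous on the compact set $A^{\delta/4}$. As $|g|\le1$, the vector $S_{\chi_0}g$ lies in a fixed multiple of the closed convex hull of $\{\pm G_y\}$. That hull is compact.

*Step 3: counting.* Let $x_t\notin A^\delta$ be competitive, with witness $\ell$. Then $u_t=k_{(x_1,\dots,x_{t-1})}(\ell,\cdot)$ is nonzero. By Step 1, we can scale $\ell$ so that $\sup_{A^\delta}|u_t|=1$. Lemma A.4(b) and (2) give
$$|\langle S_{\chi_0}u_t,a_t\rangle|=|\ell(a_t)|>\eta':=\eta/\sqrt{1+\sigma^2}.$$
Cover $S_{\chi_0}\mathcal U$ by finitely many balls of radius $\eta'/2$, with centers $z_1,\dots,z_I$. Each such $t$ satisfies $|\langle z_i,a_t\rangle|>\eta'/2$ for some $i$. By Lemma A.4(c), there are at most $4\sum_i\|z_i\|^2/\eta'^2$ such indices. ∎

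#### A.2.2. Inconsistency

**Lemma A.5.** *Let $q<M$ and $A\subseteq B\subseteq\mathcal X$, with $A$ compact. Suppose that some design is feasible for $\mu_n$, and that $\mu_n\le r$ on $\mathcal X\setminus A$. Then $\hat{\mathcal X}_n\subseteq A$ and $\alpha_n(b_{n+1})>0$. Moreover, for each $(x,m)\in b_{n+1}$, the point $x$ is $\kappa/2$-competitive for $(A,B)$, given the list $D$ of all other evaluations of objective $m$ through round $n+1$.*

*Proof.* A feasible design dominates every design outside $A$ under $\mu_n$, so $\hat{\mathcal X}_n\subseteq A$.

Let $\zeta$ be the random update of the mean caused by the other members of the batch. Let $V_A$ be defined as $V$, with $S$ restricted to subsets of $A$. For $a\in C(A)$ and an independent standard normal $\xi$, put
$$F(a)=\mathbb E\,\Theta\big(V_A(\mu_n+\zeta+\xi a\,e_m)-V(\mu_n)\big).$$
This function is even, and it is continuous and convex by Lemma A.1.

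Some objective is absent from the batch, so every design outside $A$ remains infeasible after the update. Hence, for every $z\in\mathcal X$, $F(a_D(z))$ is the acquisition value of the batch with $x$ replaced by $z$. This replacement does not change the cost.

The designs feasible for $\mu_n$ form a nonempty relatively open subset of $\mathcal X$ contained in $A$. Choose $z$ in this set and outside $D$. Matérn kernels are strictly positive definite, so $a_D(z)$ is positive at $z$. Lemma A.1(b) gives
$$F^*:=\sup_{z\in B}F(a_D(z))>F(0)\ge0.$$
The policy ensures $F(a_D(x))-F(0)\ge\kappa(F^*-F(0))$, because either $\kappa=1$, or $q=1$ and $F(0)=0$. In particular, $\alpha_n(b_{n+1})>0$.

Suppose that $x$ is not $\kappa/2$-competitive. By Hahn–Banach separation, $(2/\kappa)a_D(x)$ lies in the closed convex hull of $\{\pm a_D(z):z\in B\}$ in $C(A)$. On that hull $F\le F^*$. Convexity then gives $F(a_D(x))-F(0)\le\frac\kappa2(F^*-F(0))$, a contradiction. ∎

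**Proof of Theorem 4.1.**

*Step 1: an interior feasible region.* Write $k(x)$ for $k(x,0)$. A Matérn kernel is a scale mixture $k(x)=\mathbb E\,e^{-Z|x|_*^2}$. Here $Z>0$ is nondegenerate, and $|\cdot|_*$ is the Euclidean norm after rescaling by the lengthscales. For $x,w\ne0$,
$$k(x+w)+k(x-w)\ge2\,\mathbb E\big[e^{-Z|x|_*^2}e^{-Z|w|_*^2}\big]>2k(x)k(w).$$
The first inequality uses $\cosh\ge1$. The second holds because strictly decreasing functions of $Z$ are positively correlated.

Fix distinct interior points $x_0$ and $x_0\pm w$, and put
$$g^{(m)}(x)=(2k^{(m)}(w)+c_0)\,k^{(m)}(x-x_0)-k^{(m)}(x-x_0+w)-k^{(m)}(x-x_0-w).$$
Then $g^{(m)}(x_0)=c_0$. For small $c_0>0$, every component of $g$ is negative on $\partial\mathcal X$. Choose $c_1\in(0,c_0)$ and $\delta>0$ so that $A^\delta$ lies in the interior of $\mathcal X$, where
$$A=\{x\in\mathcal X:\max_mg^{(m)}(x)\ge-c_1\}.$$

By Lemma A.2, there is $\gamma$ such that $\sup_n\|\mu_n-\mu_0\|_{\mathcal X}\le\gamma$ with conditional probability at least $1/2$, whatever the initial data. Choose $t$ with $tc_1>\gamma+1+\max_m|r_m|$.

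The event $\|\mu_0-tg\|_{\mathcal X}\le1$ has positive probability. Indeed, the first three designs can be arbitrarily close to $x_0$ and $x_0\pm w$. Given the design, the coefficients of $\mu_0$ in the kernel translates have a nondegenerate Gaussian law.

There is therefore an event $E$ of positive probability on which, for all $n$, we have $\mu_n(x_0)>r$ and $\mu_n<r$ on $\mathcal X\setminus A$.

*Step 2: boundedly many distant evaluations.* On $E$, Lemma A.5 applies in every round with $B=A^\delta$. This gives (i) and places all recommendations in $A$.

List the evaluations of objective $m$ chronologically. Within each round, put a point outside $A^\delta$ last if there is one. Theorem 5.1(iii) bounds the number of such rounds by a constant $K_m$. Thus at most $K=n_0+q\sum_mK_m$ designs outside $A^\delta$ are ever evaluated.

*Step 3: a missed peak.* Fix $K+1$ disjoint open balls in $\mathcal X\setminus A^\delta$. For one of them, $U$, and some finite $t_1$, the event
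$$E'=E\cap\{\text{no design in }U\text{ is ever evaluated}\}\cap\{\|f\|_{\mathcal X}\le t_1\}$$
has positive probability. Take $\varphi\in C_c^\infty(U)$ with $\varphi(x^*)=1$ for some $x^*\in U$.

Add $t_2\varphi$ to every objective, keeping the initial design, the noise variables and the policy's seed fixed. On $E'$, this leaves the entire run unchanged. Since $\varphi$ lies in each Matérn space, the Cameron–Martin theorem shows that the translate of $E'$ also has positive probability.

On that translate, every objective is at most $t_1$ at all evaluated or recommended designs, and at least $t_2-t_1$ at $x^*$. Taking $t_2$ large proves (ii) and (iii). ∎

**Proof of Theorem 4.2.** Take $R$ from Theorem 5.1(ii) with $\eta=\kappa/2$, large enough for every objective. Until Step 3, condition on initial data for which some design is feasible for $\mu_0$. The constants $C$ do not depend on these data, on $\mathcal X$, or on $\rho$.

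A *cell* is a closed unit lattice cube $Q\subset\mathbb R^d$. It is a *seed* if $\|\mu_0\|_Q\ge\rho/2$. It is *hot at time $n$* if it is a seed or if $\|\mu_{n'}\|_Q\ge\rho$ for some $n'\le n$.

Let $W$ be the union of the seeds, $N_0$ their number, and $A_n$ the union of the cells hot at time $n$. These unions are finite, because posterior means vanish at infinity. Put $A_\infty=\bigcup_nA_n$.

Let $\tau\le\infty$ be the first $n$ at which no design is feasible for $\mu_n$, or $A_n^R\not\subseteq\mathcal X$. For $n<\tau$, Lemma A.5 and Theorem 5.1(ii) place all designs of $b_{n+1}$ in $A_n^R$.

*Step 1: the probability that a cell becomes hot.* Fix a cell $Q$ that is not a seed, with center $x_Q$. For $j\ge0$, define the stopping time
$$\tau_j=\tau\wedge\inf\{n:b_{n+1}\text{ contains a design at distance}<j\text{ from }Q\}.$$
Then $\tau=\tau_0\ge\tau_1\ge\cdots$, and $\tau_j=0$ for large $j$.

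For $\tau_{j+1}\le n\le\tau_j$, each component of $\mu_n-\mu_{\tau_{j+1}}$ has the form $k_D(\ell,\cdot)$. The measure $\ell$ is supported on the newly evaluated points, all at distance at least $j$ from $Q$. Theorem 5.1(i) with $\beta=d+5$, together with (2), gives
$$\|\mu_n-\mu_{\tau_{j+1}}\|_Q\le C(1+j)^{-d-5}\|\mu_n-\mu_{\tau_{j+1}}\|_{(x_Q)}.$$
For $j=0$ this bound is trivial.

If $Q$ is hot by time $\tau$, the mean on $Q$ has moved by at least $\rho/2$. By telescoping, there is $j$ with $\tau_{j+1}<\tau$ for which the left side reaches $\rho/(4(1+j)^2)$. Applying Lemma A.2 at time $\tau_{j+1}$ gives

$$\mathbb P_0(Q\text{ is hot by time }\tau)\le\frac C\rho\sum_{j\ge0}(1+j)^{-d-3}\,\mathbb P_0(\tau_{j+1}<\tau).\tag{6}$$

*Step 2: subcritical growth.* Put $w(Q)=1+\operatorname{dist}(Q,W)$, and let $\Psi$ be the total weight of the cells hot by time $\tau$. The event $\tau_{j+1}<\tau$ forces $\operatorname{dist}(Q,\mathcal X)\le j+1$. Multiplying (6) by $w(Q)$ and summing therefore shows that $\mathbb E_0\Psi<\infty$.

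The same event forces $\operatorname{dist}(Q,A_\tau)\le j+1+R$. The cells within this distance of a hot cell $Q'$ have total weight at most $C(1+j)^{d+1}w(Q')$. Summing (6) again gives
$$\mathbb E_0\Psi\le N_0+\frac{C_*}\rho\,\mathbb E_0\Psi.$$
Set $\rho=2C_*$, so that $\mathbb E_0\Psi\le2N_0$. By Markov's inequality, with conditional probability at least $1-\varepsilon/8$,

$$A_\tau^R\subseteq W^{t},\qquad t=16N_0/\varepsilon+\sqrt d+R.\tag{7}$$

*Step 3: a design stays feasible.* Fix $\gamma$ with $Me^{-\gamma^2/2}\le\varepsilon/8$. Suppose that an initial design $x_i$ has $\mu_0^{(m)}(x_i)>r_m+\gamma+1$ for all $m$.

By Jensen's inequality, the martingale $\mu_n^{(m)}(x_i)-\mu_0^{(m)}(x_i)$ has a moment generating function bounded by that of a standard normal. Doob's inequality then shows that, with conditional probability at least $1-\varepsilon/8$, we have $\mu_n^{(m)}(x_i)\ge r_m+1$ for all $m$ and $n$.

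For fixed $n_0$ and $L\to\infty$, the distances between initial designs tend to infinity in probability, as do their distances to $\partial\mathcal X$. Write $\mu_0^{(m)}=\sum_ic_i^{(m)}k^{(m)}(\cdot,x_i)$. Each of the arrays $(c_i^{(m)})$ and $(\mu_0^{(m)}(x_i))$ converges in law to independent $\mathcal N(0,1/(1+\sigma_m^2))$ variables. For $n_0$ and then $L$ large, a design $x_i$ as above therefore exists with probability at least $1-\varepsilon/8$. This step also applies to squared exponential kernels.

*Step 4: confinement.* The coefficients $c_i^{(m)}$ are tight and the kernels vanish at infinity. Hence there is $h_1$, independent of $L$, such that the following holds with probability at least $1-\varepsilon/8$ for large $L$: the set $W^t$ in (7) lies within distance $h_1$ of the initial design and inside $\mathcal X$.

When this event, (7) and the events of Step 3 all occur, neither stopping condition is ever met, so $\tau=\infty$. Lemma A.5 and (7) then prove (i) and (ii).

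By stationarity, the supremum of $f$ on the $n_0$ balls of radius $h_1$ is tight uniformly in $L$. Outside a further event of probability $\varepsilon/8$, their hypervolume is bounded by a constant $h\ge h_1$.

*Step 5: the best design.* Choose a lattice so coarse that $\sum_{z\ne0}k^{(m)}(z)\le1/2$ for each $m$. Each covariance matrix on this lattice dominates $I/2$. On the lattice points in $\mathcal X$, we may thus write $f=g+g'$ in law. Here $g$ has independent $\mathcal N(0,1/2)$ entries, and $g'$ is an independent centered Gaussian array with variances $1/2$.

By Markov's inequality, with probability tending to one, at least half of these points have $\min_mg'^{(m)}\ge-(\log L)^{1/4}$. Their number is of order $L^d$. Independently, each has $\min_mg^{(m)}\ge\sqrt{d\log L/(2M)}$ with probability $L^{-d/2+o(1)}$. With probability tending to one, some point has both properties. This completes (iii). ∎

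#### A.2.3. Consistency

**Proof of Theorem 4.3.** Martingale convergence in $C(\mathcal X)^M$ gives $\mu_n\to\mu_\infty$ uniformly, almost surely. By Doob's inequality, $\sup_n\|\mu_n\|_{\mathcal X}$ has all moments. Lemma A.1(a) then shows that $V(\mu_n)$ converges in $L^1$. Therefore
$$\mathbb E\,\alpha_n(b_{n+1})\le\mathbb E|V(\mu_{n+1})-V(\mu_n)|\to0.$$
The policy ensures $\sup_b\alpha_n(b)\le C\alpha_n(b_{n+1})$. Hence $\sup_b\alpha_n(b)\to0$ almost surely along a subsequence.

The projections $\Pi_t$ in Lemma A.4 are defined for any kernel. They decrease, so they converge strongly. Each posterior covariance section $k_n^{(m)}(\cdot,x)$ thus converges, in the kernel's Hilbert space and hence uniformly, to a limit $k_\infty^{(m)}(\cdot,x)$. Call objective $m$ *unresolved at $x$* if $k_\infty^{(m)}(x,x)>0$. We claim that, almost surely, for every $x\in\mathcal X$:

(∗) If $J$ is a nonempty set of at most $q$ objectives unresolved at $x$, then $\mu_\infty^{(j)}(x)\le r_j$ for some $j\notin J$.

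To see this, take a batch that contains $(x,m)$ for all $m\in J$. By Lemma A.1(b), its value is at least the value of those evaluations alone. Their update functions converge uniformly to limits $a^{(m)}$ that are positive at $x$. Their value therefore converges to
$$\mathbb E_\xi\,\Theta\Big(V\big(\mu_\infty+\textstyle\sum_{m\in J}\xi_ma^{(m)}e_m\big)-V(\mu_\infty)\Big).$$
If (∗) failed, Lemma A.1(b) would make this limit positive, a contradiction. The argument also covers the coupled policy, with $q=M$.

For fixed $x$, martingale convergence of the first two moments identifies $k_\infty^{(m)}(x,x)$ with the conditional variance of $f^{(m)}(x)$ given all the data. Hence, almost surely, $f^{(m)}(x)=\mu_\infty^{(m)}(x)$ for every resolved $m$ and every $x$ in a fixed countable dense set.

(a) Apply (∗) to the set of all objectives unresolved at $x$, if there are any. On the dense set, either $f(x)=\mu_\infty(x)$, or $f^{(j)}(x)=\mu_\infty^{(j)}(x)\le r_j$ for some $j$. This condition is closed in $x$, so it holds throughout $\mathcal X$. Every design therefore contributes the same box under $f$ and under $\mu_\infty$. Lemma A.1(a) gives (1).

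(b) On $\{V(\mu_\infty)>0\}$, the designs feasible for $\mu_\infty$ contain an open ball. Applying (∗) to singletons shows that every objective is resolved on that ball. By the Cauchy–Schwarz inequality, $k_\infty^{(m)}(\cdot,x)$ vanishes there for every $x$. This function lies in the Hilbert space of a squared exponential kernel, so it is real analytic and vanishes everywhere. Thus $f=\mu_\infty$ on $\mathcal X$, and (1) follows. ∎
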